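\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathcal{P}}

\begin{document}

\title{The price of tangent differential privacy in sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tangent differential privacy measures the sensitivity of an algorithm at a given data distribution. For the Wasserstein-2 distance and a Lipschitz risk, entropic regularization achieves it at a cost polynomial in the dimension. We show that no algorithm extends this guarantee to the generation of a single synthetic sample. On the unit ball of $\R^d$, the best Wasserstein-1 error under a privacy bound $C\ge1$ is $C^{-2/(d+2)}$, up to absolute constants. We also determine the best error near every individual data distribution, up to a factor $O(\sqrt d)$, and attain it with one explicit kernel sampler. The lower bounds hold even when the privacy bound varies with the data and is controlled only on average.
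\end{abstract}

\maketitle

\section{Introduction}

Tangent differential privacy, introduced by Ying \cite{ying}, views a randomized algorithm as a map $A$ from data distributions to output distributions and asks for a bound $C_p$ on the derivative of $\log A$ at the distribution $p$ at hand. Ying proves that entropic regularization gives such a bound for risk minimization, also when the data are perturbed in the Wasserstein-2 distance $W_2$, and asks for an extension to unsupervised learning. Two questions arise. How far does this guarantee extend? How much is gained by letting $C_p$ depend on $p$?

We study both for a basic unsupervised task: output one point whose law $Ap$ is close to $p$ in the Wasserstein-1 distance $W_1$. This loss is a maximum of Lipschitz risks, each of which is easy on its own. We prove that a small error $\alpha$ on the unit ball requires a privacy bound $(\Theta(1)/\alpha)^{1+d/2}$, and that such a bound suffices. Near an individual $p$, the best error under the bound $C$ is governed by
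\begin{equation}\label{eq:Phi}
\Phi_\tau(p)=\inf_{\mu=\sum_j b_j\delta_{z_j}}\Big\{W_1(p,\mu)+\tau\sum_j\sqrt{b_j}\Big\}
\end{equation}
with $\tau=d/C$, where $\mu$ ranges over finitely supported distributions. An algorithm designed for $p$ cannot beat $\Phi_{d/C}(p)$ near $p$ by more than an absolute constant, even if only its average privacy bound is at most $C$. A single algorithm has error $O(\sqrt d)\,\Phi_{d/C}(p)$ at every $p$.

{\bf Related work.} The uniform version of the privacy condition is metric, or Lipschitz, privacy \cite{chatz,kouf}. The closest result we know of is \cite[Theorem 6.3]{bsv}: a whole measure on the cube can be released under $W_1$ metric privacy with optimal error $C^{-1/(d+1)}$. Drawing a point from that measure solves our problem with the exponent $1/(d+1)$, which we improve to the optimal $2/(d+2)$. Privacy for $W_1$ is also studied in \cite{imola}. Private sampling has been investigated under ordinary differential privacy \cite{rsss} and under local privacy, with local minimax guarantees in \cite{gla} and Wasserstein loss in \cite{tlh}. Instance-optimal density estimation in Wasserstein distance under ordinary differential privacy is treated in \cite{fmst}. In these last four works, the privacy constraint does not depend on how far the data move.

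Several ingredients have known sources. We measure optimality over neighborhoods, as in \cite{ad,fmst}, and the lower bound runs the packing argument of \cite{ht} at many atoms simultaneously. The radius $\rho$ below and the greedy choice of centers are variants of those in facility location \cite{mp,bcis}, and the stability of $\rho$ parallels that of the distance to a measure \cite{ccm}. Heavy-tailed noise at a slowly varying, data-dependent scale goes back to \cite{nrs}.

{\bf Contents.} Section 2 sets up the problem. Section 3 proves the lower bound. Section 4 constructs the samplers and derives the minimax rate. Section 5 lists what remains open.

\section{Private sampling}

Let $\P$ be the set of distributions on $\R^d$ with finite second moment. A sampler is a map $A$ from $\P$, or from a specified subset of it, to distributions on $\R^d$. Its error at $p$ is $W_1(Ap,p)$. Write $D_\infty(q,q')=\|\log(dq/dq')\|_{L^\infty}$, with the value $\infty$ if $q$ and $q'$ are not equivalent. Balls $B(x,r)$ are closed. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, which in particular do not depend on $d$.

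\begin{defn}
$A$ has {\em tangent privacy bound} $C_p<\infty$ at $p$ if, as $p'\to p$ in $W_2$,
\begin{equation}\label{eq:tdp}
D_\infty(Ap,Ap')\le C_p\,W_2(p,p')+o(W_2(p,p')).
\end{equation}
It has {\em uniform bound} $C$ if $D_\infty(Ap,Ap')\le C\,W_2(p,p')$ for all $p,p'$.
\end{defn}

Inequality \eqref{eq:tdp} is the metric form of tangent differential privacy for the norm pair $(\dot H^{-1}(p),L^\infty)$ in \cite{ying}, and it does not require a differential to exist. Our lower bounds use it only when one atom of a finitely supported $p$ moves along a line. An atom of mass $b$ and velocity $v$ gives a tangent vector of $\dot H^{-1}(p)$ norm $\sqrt b\,|v|$, so these bounds apply equally to the definition by operator norms. Our samplers have uniform bounds. We always take $p\mapsto C_p$ to be measurable.

Two examples serve as benchmarks.

\begin{example}\label{ex:gibbs}
Let the data $x$ and the output $w$ lie in the unit ball, and let the risk $r(w,x)$ be $1$-Lipschitz in each variable. The Gibbs distribution at inverse temperature $\beta=C/2$ has privacy bound $C$ \cite[Section 3.2]{ying}. Comparison with the uniform law on a small ball containing a minimizer shows that its excess risk is $O(d\log(2+C)/C)$ for $C\ge1$. By Kantorovich duality, our loss is a maximum of risks of this kind:
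\[
W_1(q,p)=\max_{f\ 1\text{-Lipschitz}}\iint\big(f(w)-f(x)\big)\,dq(w)\,dp(x).
\]
\end{example}

\begin{example}\label{ex:gauss}
The weaker notion of differentiability in \cite{ying} measures the output in total variation. For it, sampling is easy. The map $Ap=p*\mathcal N(0,C^{-2}I)$ satisfies $\|Ap-Ap'\|_{L^1}\le C\,W_2(p,p')$ and has error at most $\sqrt d/C$.
\end{example}

Fix $\tau>0$, and set $V(\mu)=\tau\sum_j\sqrt{b_j}$ for $\mu=\sum_jb_j\delta_{z_j}$. It follows from \eqref{eq:Phi} that $\Phi_\tau$ is $1$-Lipschitz for $W_1$ and that $\tau\le\Phi_\tau\le\Phi_{a\tau}\le a\Phi_\tau$ for $a\ge1$. If $k$ balls of radius $h$ cover the support of $p$, then
\begin{equation}\label{eq:cover}
\Phi_\tau(p)\le h+\tau\sqrt k.
\end{equation}
Define the radius $\rho(z)=\rho_p(z)$ by
\[
\int\big(\rho(z)-|x-z|\big)_+^2\,dp(x)=\tau^2 .
\]
The left side is continuous and unbounded in $\rho(z)$, and strictly increasing once it is positive. Hence $\rho(z)$ is well defined, and $\rho(z)\ge\tau$. Informally, displacing the data in $B(z,\rho(z))$ by the radius of this ball costs about $\tau$ in $W_2$.

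\begin{lemma}\label{lem:rho}
The radius has the following properties.
\begin{itemize}
\item[(a)] $\rho$ is $1$-Lipschitz in $z$, and $|\log\rho_p(z)-\log\rho_{p'}(z)|\le W_2(p,p')/\tau$.
\item[(b)] $p(B(z,\rho(z)))\ge\tau^2/\rho(z)^2$, while $p(B(z,r))\le\tau^2/r^2$ for $0<r\le\rho(z)/2$.
\item[(c)] $\int_{B(x,2\rho(x))}\rho^2\,dp\ge\tau^2/4$ for every $x$.
\item[(d)] $\int\rho\,dp\le2\Phi_\tau(p)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (b) and the first claim in (a) are immediate from the definition. The function $g_p(r)=\|(r-|\cdot-z|)_+\|_{L^2(p)}$ is $1$-Lipschitz in $p$ for $W_2$, and $g_p(r)/r$ is nondecreasing in $r$. If $\rho_p\ge\rho_{p'}$ at $z$, then $\tau\rho_p/\rho_{p'}\le g_{p'}(\rho_p)\le\tau+W_2(p,p')$. This proves (a).

For (c), let $z$ minimize $\rho(z)+|z-x|/2$. The minimum is at most $\rho(x)$, so $B(z,\rho(z))\subset B(x,2\rho(x))$. For $y\in B(z,\rho(z))$, minimality gives $\rho(y)\ge\rho(z)-|y-z|/2\ge\rho(z)/2$. Now apply (b) at $z$.

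For (d), an optimal coupling with $\mu=\sum_jb_j\delta_{z_j}$ splits $p$ into pieces $p_j$ of mass $b_j$. By Cauchy--Schwarz, $\int(\rho(z_j)-|x-z_j|)\,dp_j\le\tau\sqrt{b_j}$. Thus $\int\rho\,dp_j\le\tau\sqrt{b_j}+2\int|x-z_j|\,dp_j$ by (a). Sum over $j$ and take the infimum over $\mu$.
\end{proof}

\section{Lower bound}

We first treat distributions whose atoms are far apart, and then find such a distribution near any given $p$.

\subsection{Separated distributions}

Call $\mu=\sum_{j=1}^kb_j\delta_{z_j}$ {\em separated} if
\[
|z_i-z_j|\ge\tfrac18\max(r_i,r_j)\quad\text{for }i\ne j,\qquad\text{where } r_j=\tau/\sqrt{b_j}.
\]
Let $t_j=r_j/50$, and let $\mathcal M(\mu)$ consist of the distributions obtained by moving each atom $z_j$ by at most $t_j$. They all lie within $W_1$ distance $V(\mu)/50$ of $\mu$.

\begin{lemma}\label{lem:pack}
If $\mu$ is separated, there is a probability measure $\Pi$ on $\mathcal M(\mu)$ with the following property. Every sampler whose tangent privacy bounds on $\mathcal M(\mu)$ satisfy $\int C_{p'}\,d\Pi(p')\le d/\tau$ has error at least $V(\mu)/1400$ somewhere on $\mathcal M(\mu)$.
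\end{lemma}

\begin{proof}
Let $U$ be a maximal subset of the unit ball with pairwise distances at least $1/2$. Comparing volumes gives $|U|\ge2^d$. For $u\in U^k$, put $p_u=\sum_jb_j\delta_{z_j+t_ju_j}$. Draw $u$ uniformly, and let $u^{(j)}$ be $u$ with its $j$th coordinate resampled. Independently, draw an index $J$ with probabilities proportional to $\sqrt{b_j}$. Let $\Pi$ be the law of the distribution found at a uniform time in $[0,1]$ when atom $J$ moves linearly from its position in $p_u$ to its position in $p_{u^{(J)}}$.

This path has $W_2$ speed at most $2t_J\sqrt{b_J}=\tau/25$. A function with an everywhere finite pointwise Lipschitz constant changes by at most the integral of that constant. Hence \eqref{eq:tdp} gives $\E D_\infty(Ap_u,Ap_{u^{(J)}})\le d/25$. Let $\eta_j$ be the probability that $D_\infty(Ap_u,Ap_{u^{(j)}})>d\log(3/2)$. By Markov's inequality,
\begin{equation}\label{eq:bad}
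\sum_j\sqrt{b_j}\,\eta_j\le\frac1{10}\sum_j\sqrt{b_j}.
\end{equation}

Let $I_j(u_j)$ be the open ball of radius $t_j/4$ around $z_j+t_ju_j$. As $u_j$ varies, these balls are disjoint subsets of $O_j=B(z_j,2t_j)$. Set
\[
a_j=\min\{b_j,\,Ap_u(I_j(u_j))\},\qquad o_j=Ap_u(O_j).
\]
The vector $u^{(j)}$ is uniform and independent of $u_j$. Therefore
\begin{equation}\label{eq:inner}
\E a_j\le(3/2)^d\,\E\big[Ap_{u^{(j)}}(I_j(u_j))\big]+\eta_jb_j
\le\frac{(3/2)^d}{|U|}\E o_j+\eta_jb_j\le\frac34\E o_j+\eta_jb_j .
\end{equation}

In any coupling of $p_u$ with $Ap_u$, the mass sent from atom $j$ into $I_j(u_j)$ is at most $a_j$. So a mass of at least $b_j-a_j$ travels at least $t_j/4$ from atom $j$. By separation, the balls $B(z_j,3t_j)$ are disjoint. So a mass of at least $o_j-a_j$ arrives in $O_j$ after traveling at least $t_j/4$. Counting departures and arrivals separately gives
\[
W_1(Ap_u,p_u)\ge\sum_j\frac{t_j}4(b_j-a_j),\qquad
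W_1(Ap_u,p_u)\ge\sum_j\frac{t_j}4(o_j-a_j).
\]
Add the first inequality to three times the second. By \eqref{eq:inner} and \eqref{eq:bad},
\[
4\,\E W_1(Ap_u,p_u)\ge\sum_j\frac{t_jb_j}4(1-4\eta_j)\ge\frac35\cdot\frac{V(\mu)}{200}.\qedhere
\]
\end{proof}

\subsection{General distributions}

A minimizer of \eqref{eq:Phi} is not enough for Lemma \ref{lem:pack}, since its transport term may be much larger than its term $V(\mu)$. The next lemma converts transport cost into additional atoms.

\begin{lemma}\label{lem:sep}
For every finitely supported $p$, there is a separated $\mu$ with
\[
W_1(p,\mu)\le36\,\Phi_\tau(p),\qquad \Phi_\tau(p)/68\le V(\mu)\le36\,\Phi_\tau(p).
\]
\end{lemma}

\begin{proof}
{\em Centers.} Scan the support of $p$ in increasing order of $\rho$, and make $x$ a center if $B(x,4\rho(x))$ contains no earlier center. Distinct centers satisfy $|z-z'|>4\max(\rho(z),\rho(z'))$. The distance $\Delta(x)$ to the nearest center is at most $4\rho(x)$ on the support. Assign each support point to a nearest center, and let $m_z$ be the mass of the cell of $z$. This cell contains all support points in $B(z,2\rho(z))$, so $\tau\sqrt{m_z}\le m_z\rho(z)$ by Lemma \ref{lem:rho}(b). Also $\rho(z)\le5\rho(x)$ for $x$ in the cell. Hence
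\[
T:=\int\Delta\,dp+\tau\sum_z\sqrt{m_z}\quad\text{satisfies}\quad
\Phi_\tau(p)\le T\le9\int\rho\,dp\le18\,\Phi_\tau(p).
\]

{\em Satellites.} Initially, all support points except the centers are active. While there are active points, take one, $y$, with the largest $\Delta(y)$. Let $z$ be its center and $b_y=\tau^2/\Delta(y)^2$.
\begin{itemize}
\item If $b_y$ plus the masses of the earlier satellites in this cell is at most $m_z/2$, make $y$ a satellite of mass $b_y$ and deactivate all points of $B(y,\Delta(y)/8)$.
\item Otherwise, deactivate the whole cell.
\end{itemize}
We bound the contribution of the newly deactivated points to $\int\Delta\,dp$. In the first case $\Delta(y)/8\le\rho(y)/2$, so Lemma \ref{lem:rho}(b) bounds it by $64\tau^2/\Delta(y)=64\tau\sqrt{b_y}$. The second case occurs at most once per cell and contributes at most $m_z\Delta(y)$. If $b_y>m_z/4$, this is at most $2\tau\sqrt{m_z}$. If not, the earlier satellites $y'$ of the cell have total mass above $m_z/4$ and satisfy $\Delta(y')\ge\Delta(y)$. Then $m_z\Delta(y)\le4\sum_{y'}b_{y'}\Delta(y')=4\tau\sum_{y'}\sqrt{b_{y'}}$. With $S=\tau\sum_y\sqrt{b_y}$, summed over all satellites, we obtain
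\begin{equation}\label{eq:T}
T\le68S+3\tau\sum_z\sqrt{m_z}.
\end{equation}
If $S>T$, discard satellites one at a time until $S\le T$. Each step lowers $S$ by at most $\tau/\sqrt2\le T/\sqrt2$, so \eqref{eq:T} remains true.

Let $\mu$ put mass $b_y$ on each satellite and the remaining mass $b_z\in[m_z/2,m_z]$ of each cell on its center. Then $T/68\le V(\mu)\le2T$. Routing all mass through the centers gives $W_1(p,\mu)\le\int\Delta\,dp+S\le2T$.

{\em Separation.} We have $r_y=\Delta(y)$ for satellites and $r_z\le\sqrt2\rho(z)$ for centers. Pairs of centers and pairs of satellites are separated by construction. For a satellite $y$ and a center $z$, we have $|y-z|\ge r_y$. If $y$ is in the cell of $z$, then $b_y\le b_z$ and so $r_y\ge r_z$. Otherwise $|y-z|>2\rho(z)\ge r_z$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $p\in\P$ and $C>0$, and put $\mathcal B=\{p'\in\P:W_1(p,p')\le40\,\Phi_{d/C}(p)\}$. There is a probability measure $\Pi$ on $\mathcal B$ such that every sampler on $\mathcal B$ whose tangent privacy bounds satisfy $\int C_{p'}\,d\Pi(p')\le C$ obeys
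\[
\sup_{p'\in\mathcal B}W_1(Ap',p')\ge10^{-5}\,\Phi_{d/C}(p).
\]
\end{theorem}

\begin{proof}
Let $\tau=d/C$ and $\Phi=\Phi_\tau(p)$. Choose a finitely supported $\tilde p$ with $W_1(p,\tilde p)\le\Phi/100$, so that $0.99\,\Phi\le\Phi_\tau(\tilde p)\le1.01\,\Phi$. Let $\mu$ be given by Lemma \ref{lem:sep} for $\tilde p$. Since $0.01+1.01\,(36+36/50)<40$, we have $\mathcal M(\mu)\subset\mathcal B$. Lemma \ref{lem:pack} gives an error of at least $0.99\,\Phi/(68\cdot1400)\ge10^{-5}\Phi$.
\end{proof}

\begin{remark}
(a) The radius of $\mathcal B$ has the smallest possible order. The constant sampler $Ap'=p$ is perfectly private, and its error is at most the radius.

(b) The sampler may be designed with knowledge of $p$ and $\Pi$, and it may use large bounds $C_{p'}$ at some inputs and small ones at others.
\end{remark}

\section{Upper bound}

A kernel estimate, evaluated at $w$, is too sensitive when a small amount of data near $w$ dominates its value. We prevent this with two bandwidths. One is attached to the data point $x$ and sets the size of the noise. The other is attached to the output $w$ and flattens the kernel on a ball that holds enough data.

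\subsection{The output bandwidth}

The second bandwidth enters the kernel to the power $d$, so it must resolve distances to relative precision $1/d$. Let $h_R(r)=\min\{R,\,d\,(R-r)_+\}$, and define $R(w)=R_p(w)$ by
\[
\int h_{R(w)}(|x-w|)^2\,dp(x)=d\,\tau^2 .
\]
As with $\rho$, there is a unique solution, and $R(w)\ge\tau$. Although $h_R$ has slope $d$, the radius $R$ is as stable as $\rho$.

\begin{lemma}\label{lem:R}
The output bandwidth has the following properties.
\begin{itemize}
\item[(a)] $R$ is $1$-Lipschitz in $w$, and $|\log R_p(w)-\log R_{p'}(w)|\le W_2(p,p')/\tau$.
\item[(b)] $p(B(w,R(w)))\ge d\,\tau^2/R(w)^2$, $\rho(w)\le2R(w)$, and $\int R\,dp\le2\Phi_{\sqrt d\,\tau}(p)$.
\item[(c)] If $r\ge2\sqrt d\,\rho(x)$, then $R(w)\le(1+2/d)\,r$ on at least half of the sphere $|w-x|=r$.
\end{itemize}
\end{lemma}

\begin{proof}
The first claim in (a) follows from $h_{R+s}(r+s)\ge h_R(r)$ for $s\ge0$. For the second, let $(\xi,\xi')$ be an optimal coupling of $p\ne p'$. Put $\delta=|\xi-\xi'|$, $\eta=W_2(p,p')/\tau$, $R=R_p(w)$, and
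\[
H=h_R(|\xi-w|),\qquad H'=h_{(1+\eta)R}(|\xi'-w|).
\]
Note that $H\le R$ and $\delta\le\eta R/2+\delta^2/(2\eta R)$. On the event $H>0$, this gives
\[
H'\ge\min\{(1+\eta)H,\ H+d\,(\eta R-\delta)\}\ge\Big(1+\frac\eta2\Big)H-\frac{d\,\delta^2}{2\eta R}.
\]
Multiply by $H$ and use $\E\delta^2=\eta^2\tau^2$ to get
\[
\E[HH']\ge\Big(1+\frac\eta2\Big)d\,\tau^2-\frac\eta2\,d\,\tau^2=\E H^2.
\]
By Cauchy--Schwarz, $\E H'^2\ge d\,\tau^2$, so $R_{p'}(w)\le(1+\eta)R$. Exchanging $p$ and $p'$ proves (a).

The first claim in (b) follows from $h_R\le R$. It implies $\int(2R(w)-|x-w|)_+^2\,dp\ge\tau^2$, which is the second. Since $h_R(r)\ge(R-r)_+$, the radius $R$ is at most the radius $\rho$ defined with $\sqrt d\,\tau$ in place of $\tau$. The third claim thus follows from Lemma \ref{lem:rho}(d).

For (c), take a unit vector $\theta$. After possibly replacing $\theta$ by $-\theta$, the half ball $\{y\in B(x,\rho(x)):\langle\theta,y-x\rangle\ge0\}$ has mass at least $\tau^2/(2\rho(x)^2)$. Its points are within $\sqrt{r^2+\rho(x)^2}\le(1+1/d)r$ of $w=x+r\theta$, so they satisfy $h_{(1+2/d)r}(|y-w|)\ge r$. As $r^2\tau^2/(2\rho(x)^2)\ge d\,\tau^2$, we conclude that $R(w)\le(1+2/d)r$.
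\end{proof}

\subsection{The sampler}

Normalize Lebesgue measure so that $dw=r^{d-1}dr\,d\theta$, with $d\theta$ the uniform probability on the sphere. Put
\[
\ell(x)=\sqrt d\,\rho(x),\qquad N(x,w)=\max\{|x-w|,R(w)\},\qquad\psi(s)=\min\{s^2,s^{-2}\}.
\]
For finitely supported $p$, define
\begin{equation}\label{eq:A}
K(x,w)=\frac{\psi\big(N(x,w)/\ell(x)\big)}{N(x,w)^d},\qquad Z(x)=\int K(x,w)\,dw,\qquad
Ap(w)=\int\frac{K(x,w)}{Z(x)}\,dp(x).
\end{equation}
In words, the sampler draws $x$ from $p$ and then $w$ from the density $K(x,\cdot)/Z(x)$.

\begin{lemma}\label{lem:K}
For all $x$ and $w$:
\begin{itemize}
\item[(a)] $Z(x)\gtrsim1$, and $\int K\,(N/\ell)^j\,dw\le3$ for $j\in\{-1,0,1\}$;
\item[(b)] $Ap(w)\gtrsim\tau^2R(w)^{-d-2}$.
\end{itemize}
\end{lemma}

\begin{proof}
We use $(1+2/d)^{d+2}\le27$. For $r\ge2\ell$, Lemma \ref{lem:R}(c) gives $K\ge\ell^2r^{-d-2}/27$ on half of the sphere $|w-x|=r$. Integrating in $r$ gives $Z\ge1/432$. The function $f(s)=s^{j-d}\psi(s)$ is monotone on $(0,1]$ and decreasing on $[1,\infty)$, with $f(1)=1$. So $f(s')\le f(s)+\mathbf 1_{s\le1}$ whenever $s'\ge s$. Since $N\ge|x-w|$,
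\[
\int K\,(N/\ell)^j\,dw\le\int_0^\infty\big(f(s)+\mathbf 1_{s\le1}\big)s^{d-1}\,ds=\frac1{2+j}+\frac1{2-j}+\frac1d\le3 .
\]

For (b), since $Z\le3$, it suffices to bound $\int K(x,w)\,dp(x)$ from below. Write $R=R(w)$. On $B(w,R)$ we have $N=R$ and $\rho\le3R$. Suppose first that $\rho\ge R/d$ on this ball. Then $N/\ell$ lies in $[1/(3\sqrt d),\sqrt d]$ there, and Lemma \ref{lem:R}(b) gives
\[
\int K\,dp\ge\frac{R^{-d}}{9d}\cdot\frac{d\,\tau^2}{R^2}.
\]
Otherwise, some $x_0\in B(w,R)$ has $\rho(x_0)<R/d$. On $B(x_0,2\rho(x_0))$ we have $R\le N\le(1+2/d)R$ and $\rho\le3R/d$, hence $N/\ell\ge1/3$. There,
\[
K\ge\ell^2N^{-d-2}/81\gtrsim\rho^2R^{-d-2},
\]
and Lemma \ref{lem:rho}(c) finishes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $d\ge1$ and $C>0$, there is a sampler $A$ with uniform bound $C$ such that
\[
W_1(Ap,p)\lesssim\sqrt d\;\Phi_{d/C}(p)\qquad\text{for all }p\in\P.
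\]
\end{theorem}

\begin{proof}
Consider first finitely supported distributions. Lemmas \ref{lem:K}(a) and \ref{lem:rho}(d) give
\begin{equation}\label{eq:err}
W_1(Ap,p)\le\iint\frac KZ\,N\,dw\,dp\lesssim\int\ell\,dp\le2\sqrt d\,\Phi_\tau(p).
\end{equation}

Join two such distributions at $W_2$ distance $\eps$ by a path $p_t=\sum_im_i\delta_{x_i(t)}$, $0\le t\le1$, with constant velocities $v_i$ satisfying $\sum_im_i|v_i|^2=\eps^2$. The points $x_i(t)$ need not be distinct. A subscript $i$ will denote evaluation at $x_i(t)$ for the distribution $p_t$. Fix $w$. By Lemmas \ref{lem:rho}(a) and \ref{lem:R}(a), $\log\ell_i$ and $\log N_i$ are Lipschitz in $t$, and for almost every $t$,
\[
|\partial_t\log\ell_i|\le\frac\eps\tau+\frac{\sqrt d\,|v_i|}{\ell_i},\qquad
|\partial_t\log N_i|\le\frac\eps\tau+\frac{|v_i|}{N_i}.
\]
With $L_i=\min(N_i,\ell_i)$, it follows that
\[
|\partial_t\log K_i|\le(d+2)|\partial_t\log N_i|+2|\partial_t\log\ell_i|\lesssim d\Big(\frac\eps\tau+\frac{|v_i|}{L_i}\Big).
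\]
Since $L_i\ge\tau$, this is bounded uniformly in $w$, so we may differentiate $Z_i$ under the integral. Lemma \ref{lem:K}(a) with $j=-1,0$ gives $|\partial_t\log Z_i|\lesssim d\,(\eps/\tau+|v_i|/\ell_i)$.

Let $\gamma_i=K_i/(Z_i\,Ap_t(w))$, so that $\sum_im_i\gamma_i=1$. The definition of $\psi$ gives $K_i\le L_i^2N_i^{-d-2}\le L_i^2R(w)^{-d-2}$. By Lemma \ref{lem:K}, therefore, $\gamma_i\lesssim L_i^2/\tau^2$. Cauchy--Schwarz now yields
\[
\sum_im_i\gamma_i\frac{|v_i|}{L_i}\le\Big(\sum_im_i\gamma_i\frac{|v_i|^2}{L_i^2}\Big)^{1/2}\lesssim\frac\eps\tau,
\]
and hence
\begin{equation}\label{eq:dA}
|\partial_t\log Ap_t(w)|\le\sum_im_i\gamma_i\,|\partial_t\log(K_i/Z_i)|\lesssim\frac{d\,\eps}\tau .
\end{equation}
Integrate in $t$ and take $\tau=c\,d/C$ with a large absolute constant $c$. Then $A$ has uniform bound $C$, and \eqref{eq:err} is the claimed error bound.

For general $p\in\P$, take finitely supported $p_n\to p$ in $W_2$. The functions $\log Ap_n$ are uniformly Cauchy, and we define $\log Ap$ as their limit. Both bounds pass to the limit.
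\end{proof}

\begin{remark}
(a) On the neighborhood $\mathcal B$ of Theorem \ref{thm:lower}, we have $\Phi_{d/C}(p')\le41\,\Phi_{d/C}(p)$. So $A$ is within $O(\sqrt d)$ of optimal on every such neighborhood at once. In fixed dimension, neither knowledge of $p$ nor a variable privacy bound with the same $\Pi$-average gains more than a constant.

(b) The sampler adapts to the data. By \eqref{eq:cover}, its error is $O(d^{3/2}\sqrt k/C)$ on distributions with $k$ atoms, wherever they lie. If the support has covering numbers $O(h^{-s})$, the error decays as $C^{-2/(s+2)}$.

(c) Theorem \ref{thm:upper} has no analogue for $W_2$ error. Suppose that a sampler with uniform bound $C$ has $W_2(Ap,p)\le M$ whenever $p$ has at most two atoms. For $|z|\ge8M$, take $p=(1-m)\delta_0+m\delta_z$ with $m=64M^2/|z|^2$. Accuracy forces $Ap(B(z,|z|/4))\ge m/2$. Since $W_2(p,\delta_0)=8M$, the same ball has mass at least $e^{-8CM}m/2$ under $A\delta_0$. Along a doubling sequence of points $z$ these balls are disjoint, and each adds at least a fixed positive amount to the second moment of $A\delta_0$. This contradicts $W_2(A\delta_0,\delta_0)\le M$.
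\end{remark}

\subsection{The minimax rate}

In the worst case over a ball, the factor $\sqrt d$ can be removed. We use a narrower kernel and keep a small multiple of $Ap$ as a floor under it.

\begin{theorem}\label{thm:minimax}
Let $d\ge1$ and $C\ge1$, and consider distributions on the unit ball of $\R^d$. Every sampler with tangent privacy bounds $C_p\le C$ has error at least $C^{-2/(d+2)}/2000$ at some $p$. This remains true if only $\int C_p\,d\Pi\le C$, for a probability measure $\Pi$ depending on $d$ and $C$. Conversely, some sampler with uniform bound $C$ has error $\lesssim C^{-2/(d+2)}$ at every $p$.
\end{theorem}

\begin{proof}
For the lower bound, let $\tau=1/C$ and $k=\lfloor C^{2d/(d+2)}\rfloor$. By a volume comparison, $B(0,1/2)$ contains $k$ points with pairwise distances at least $k^{-1/d}/2$. Let $\mu$ be uniform on them. Then $r_j=\sqrt k/C\le k^{-1/d}$, so $\mu$ is separated and all members of $\mathcal M(\mu)$ are supported in the unit ball. Since $V(\mu)=\sqrt k/C\ge C^{-2/(d+2)}/\sqrt2$, Lemma \ref{lem:pack} gives the claim.

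For the upper bound, let $A$ be as in \eqref{eq:A}, with $\tau$ to be chosen. Put $M=\max\{|x-w|,R(x)\}$ and
\[
G(x,w)=\Big(\frac1d+\frac1{d+1}\Big)^{-1}\frac{R(x)^{d+1}}{M^{2d+1}},\qquad Gp(w)=\int G(x,w)\,dp(x).
\]
Direct integration gives $\int G\,dw=1$ and $\int G\,|x-w|\,dw=R(x)$. Define $A'p=(1-\lambda)Gp+\lambda Ap$ with $\lambda=1/(2\sqrt d)$. By Lemma \ref{lem:R}(b) and \eqref{eq:err},
\[
W_1(A'p,p)\lesssim\Phi_{\sqrt d\,\tau}(p).
\]
Since $R(w)\le2M$, Lemma \ref{lem:K}(b) gives
\[
G(x,w)\le d\,R(x)^2M^{-d-2}\lesssim d\,2^d\,R(x)^2\,Ap(w)/\tau^2 .
\]
Along the path in the proof of Theorem \ref{thm:upper}, Lemma \ref{lem:R}(a) gives $|\partial_t\log G_i|\lesssim d\,(\eps/\tau+|v_i|/R(x_i))$. By Cauchy--Schwarz,
\[
|\partial_tGp_t|\lesssim\frac{d\,\eps}\tau\Big(Gp_t+\sqrt{d\,2^d\,Gp_t\,Ap_t}\Big).
\]
Combining this with \eqref{eq:dA} and $Gp_t+Ap_t\le A'p_t/\lambda$, we get $|\partial_t\log A'p_t|\lesssim d^2\,2^{d/2}\eps/\tau$. Take $\tau=c\,d^2\,2^{d/2}/C$ with a large absolute constant $c$, and extend to general $p$ as before. Then $A'$ has uniform bound $C$. Since $d^{5/2}2^{d/2}\lesssim2^d$, its error is $\lesssim\Phi_{2^d/C}(p)$.

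Let $h=12\,C^{-2/(d+2)}$. If $h\le1$, the unit ball is covered by at most $(3/h)^d$ balls of radius $h$, and \eqref{eq:cover} gives
\[
\Phi_{2^d/C}(p)\le h+C^{-1}(12/h)^{d/2}=13\,C^{-2/(d+2)}.
\]
If $h>1$, the constant sampler $\delta_0$ has error at most $1<h$.
\end{proof}

\begin{remark}
An error $\alpha<1/2000$ thus requires $C\ge(2000\alpha)^{-1-d/2}$. In comparison, $C=O((d/\alpha)\log(d/\alpha))$ suffices for a single risk (Example \ref{ex:gibbs}), and $C=\sqrt d/\alpha$ suffices for differentiability (Example \ref{ex:gauss}). For sampling, the two notions introduced in \cite{ying} are therefore exponentially far apart.
\end{remark}

\section{Discussion}

The guarantee of entropic regularization for one Lipschitz risk cannot be extended, by any algorithm, to the maximum over all Lipschitz risks. For sampling, the optimal worst-case error is $C^{-2/(d+2)}$. The benefit of focusing on a specific distribution is described by $\Phi_{d/C}(p)$, and it is available under a uniform privacy bound. We leave two questions open.
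\begin{itemize}
\item Theorems \ref{thm:lower} and \ref{thm:upper} differ by a factor $O(\sqrt d)$. We have removed it only for the minimax rate and do not know whether it is needed at some distributions.
\item The sampler \eqref{eq:A} is explicit, but we have not shown that it can be run in time polynomial in $d$.
\end{itemize}

\end{document}
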